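# On the Price of Limiting the Number of Subsimplices in the Simplicial Branch-and-Bound Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

An ω-subdivision may split a simplex into as many as $n+1$ subsimplices, and several rules have been designed to cap this number at a prescribed $k$. We ask what is lost by doing so. For each $s\ge3$ we give a convex maximization problem in dimension $n=11s-1$ that the simplicial algorithm, with its usual concave envelope bound, solves exactly by one ω-subdivision. If only edges are divided, the smallest gap attainable on this problem with $N\le 2^{s-2}$ simplices lies between $1/(4N)$ and $(24s\ln s)/N$. If each radial subdivision yields at most $k<s$ subsimplices, then at least $2^{(s-k)/(k-1)}$ simplices are needed for tolerance $2^{-s}$, and at least $k^{(s-1)/(k-1)}$ for tolerance zero. The last number is exact when $k-1$ divides $s-1$. Conversely, on any problem, a single ω-subdivision can be imitated by $O(\delta^{-1}n\log n)$ edge divisions, up to a fraction $\delta$ of the envelope's error at the subdivision point.

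**Key words:** Global optimization, convex maximization, simplicial algorithm, ω-subdivision, ω-bisection, tree size.

## 1 Introduction

Maximizing a convex function over a polytope has been a basic problem of global optimization since Tuy's paper of 1964 [13]. The simplicial algorithm, introduced by Horst [6] in 1976, encloses the feasible set in a simplex, splits it repeatedly, and bounds the objective function on each piece by a linear program. Two ways of splitting are classical. Bisection cuts an edge and produces two pieces. The ω-subdivision cuts radially from the solution of the linear program and produces up to $n+1$ pieces. Locatelli and Raber [11] established its convergence in 2000.

In 2009, Kuno [8] pointed out that so many pieces are a practical handicap, since each costs a linear program. He suggested dividing only an edge of the face that carries the solution. This led to the ω-bisection of Kuno and Buckland [9], and to the ω-$k$-section of Kuno and Ishihama [10] for strictly convex objectives, which caps the number of pieces at $k$. These rules come with convergence proofs and numerical comparisons. The effect of the cap on the size of the whole tree, however, does not seem to have been analyzed. One might expect it to be mild, because a split into $n+1$ pieces looks much like $n$ splits into two.

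We show that the effect can be exponential. We construct a problem that one ω-subdivision solves exactly, and on which every edge-dividing rule has a gap of order at least $1/N$ after producing $N$ simplices, until $N$ is exponential in the dimension. A similar statement holds for each fixed cap $k$. The bounds apply to all trees that respect the cap, so no clever choice of subdivision points can avoid them.

The proof draws on two earlier lines of work. Identifying the smallest of $s$ numbers exactly is known to require deep and large decision trees [12, 3, 4]. Our count for tolerance zero adapts the dimension argument behind such results. For positive tolerances we borrow from the theorems of Bezdek and Bezdek [2] and Akopyan and Karasev [1] on homothetic copies inscribed in the cells of a partition. What we add is an inequality that tracks both the size and the dimension of a nonsmooth configuration along a tree, and a construction that transfers it to the simplicial algorithm.

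Section 2 describes the algorithm, the test problem and the main theorem. Section 3 proves lower bounds for subdivisions of an orthant, and Section 4 derives the main theorem from them. Section 5 gives the matching constructions, and Section 6 closes with some open questions.

## 2 Convex maximization and subdivision trees

We consider

$$
\left|\begin{array}{ll}\text{maximize}& f(\mathbf x)\\ \text{subject to}&\mathbf x\in D,\end{array}\right. \tag{1}
$$

where $D$ is a polytope contained in an $n$-simplex $\Delta^1$, and $f$ is convex on $\Delta^1$.

### Bounding and branching

For an $n$-simplex $\Delta=\operatorname{conv}\{\mathbf u_1,\dots,\mathbf u_{n+1}\}\subset\Delta^1$, let $g_\Delta$ be the affine function that agrees with $f$ at the vertices. It is the concave envelope of $f$ on $\Delta$. The algorithm uses the bound

$$
\beta(\Delta)=\max\{g_\Delta(\mathbf x)\mid \mathbf x\in D\cap\Delta\}, \tag{2}
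$$

which is $-\infty$ if $D\cap\Delta=\emptyset$. Note that $\Delta'\subset\Delta$ implies $\beta(\Delta')\le\beta(\Delta)$.

Let $\boldsymbol\omega\in\Delta$ be a point other than a vertex. After renumbering, $\boldsymbol\omega=\sum_{j=1}^r\alpha_j\mathbf u_j$, where $r\geq 2$, $\alpha_j>0$ and $\sum_j\alpha_j=1$. The *radial subdivision* from $\boldsymbol\omega$ produces $r$ children, the $j$th of which has $\boldsymbol\omega$ in place of $\mathbf u_j$. Let $\lambda_j(\mathbf x)$ denote the barycentric coordinates in $\Delta$, and put $\mu_j=\lambda_j/\alpha_j$. Then the children are

$$
\Delta_j=\{\mathbf x\in\Delta\mid \mu_j(\mathbf x)\le\mu_l(\mathbf x),\ l=1,\dots,r\},\qquad j=1,\dots,r, \tag{3}
$$

and $\mu_j$ is the barycentric coordinate of the vertex $\boldsymbol\omega$ in $\Delta_j$. An *edge division* is the case $r=2$. In an *ω-subdivision*, $\boldsymbol\omega$ is an optimal solution of (2).

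**Definition 2.1.** A *$k$-tree* is a finite tree of simplices with root $\Delta^1$, in which the children of each inner node form a radial subdivision into at most $k$ simplices. For such a tree $\mathcal T$, we write $\beta(\mathcal T)$ for the largest $\beta(\Delta)$ over its leaves.

The simplices generated in a run of the algorithm form a tree, whose leaves are the active and the discarded ones. Bisection and ω-bisection generate 2-trees, and ω-$k$-section generates $k$-trees. A run with feasible incumbents can stop with tolerance $\epsilon$ only if $\beta(\mathcal T)$ exceeds the optimal value by at most $\epsilon$.

### The test problem

Fix an integer $s\ge3$, and let $\mathbf 1$ denote an all-ones vector. For $\mathbf y\in\mathbb R^s$, put

$$
\phi(\mathbf y)=\min_j y_j,\qquad m(\mathbf y)=\mathbf 1^{\mathsf T}\mathbf y/s .
$$

The variables are $\mathbf x=(\mathbf y,\mathbf p,\mathbf q)\in\mathbb R^s\times\mathbb R^{5s}\times\mathbb R^{5s}$, restricted to the hyperplane $\mathbf 1^{\mathsf T}\mathbf x=3s$. We identify this hyperplane with $\mathbb R^n$, where $n=11s-1$, and define

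$$
\begin{aligned}
\Delta^1&=\{\mathbf x\ge\mathbf 0\mid \mathbf 1^{\mathsf T}\mathbf x=3s\},\\
f(\mathbf x)&=m(\mathbf y)-\phi(\mathbf y)+4(\mathbf 1^{\mathsf T}\mathbf p-\mathbf 1^{\mathsf T}\mathbf q),\\
D&=\{\mathbf x\in\Delta^1\mid f(\mathbf x)\le0\}.
\end{aligned}\tag{4}
$$

The function $f$ is the maximum of $s$ linear functions. Hence $D$ is a polytope given by $12s$ inequalities, and it has interior points. Like Jeroslow's integer program [7], the problem is trivial in itself, and the only issue is the size of the tree.

**Proposition 2.1.** *The optimal value of (4) is $0$, and $\beta(\Delta^1)=3$. Under ω-subdivision, the algorithm stops with tolerance zero after one subdivision, having solved $s+1$ linear programs.*

*Proof.* Since $\phi$ vanishes at every vertex of $\Delta^1$, the envelope on $\Delta^1$ is $g^1=f+\phi$. On $D$ we have $g^1\le\phi\le3$, and $g^1=3$ holds exactly at $\boldsymbol\omega=(3\cdot\mathbf 1,\mathbf 0,\mathbf 0)$. This point becomes the incumbent, with $f(\boldsymbol\omega)=0$. By (3), its $s$ children are $\Delta_j=\{\mathbf x\in\Delta^1\mid y_j=\phi(\mathbf y)\}$. On each of them $f$ is affine, so $\beta(\Delta_j)=0$. □

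Our main result is the following. Since the optimal value is $0$, the number $\beta(\mathcal T)$ is the remaining gap.

**Theorem 2.2.** *Let $2\le k<s$, and let $\mathcal T$ be a $k$-tree for (4) with $N$ leaves.*

*(a) If $k=2$, then $\beta(\mathcal T)\ge \dfrac1{2N}-\dfrac1{2^{s}}$.*

*(b) If $0<\delta\le1/2$ and $N<(1-\delta)^{-(s-k)/(k-1)}$, then $\beta(\mathcal T)\ge\frac12N^{-1/(1-\delta)}$.*

*(c) If $\beta(\mathcal T)=0$, then $N\ge k^{(s-1)/(k-1)}$.*

**Corollary 2.3.** *If $2\le k<s$, every $k$-tree for (4) with $\beta(\mathcal T)\le2^{-s}$ has at least $2^{(s-k)/(k-1)}$ leaves.*

*Proof.* For $k=2$, use (a). For $k\ge3$, a smaller tree would have $N<2^{(s-3)/2}$. Then (b) with $\delta=1/2$ would give $\beta(\mathcal T)\ge1/(2N^2)>2^{-s}$. □

Thus the loss is superpolynomial whenever $k=o(n/\log n)$.

These conclusions also apply to the penalized relaxation of [8]. There the origin is placed inside $D=\{\mathbf x\mid\mathbf A\mathbf x\le\mathbf b\}$, and $g_\Delta(\mathbf x)-M\tau$ is maximized subject to $\mathbf x\in\Delta$, $\mathbf A\mathbf x\le(1+\tau)\mathbf b$ and $\tau\ge0$. Its value is at least $\beta(\Delta)$, so the lower bounds remain valid. Proposition 2.1 remains valid for large $M$. Indeed, duality gives $\boldsymbol\nu\ge\mathbf 0$ with $g_\Delta(\mathbf x)\le\beta(\Delta)+\boldsymbol\nu^{\mathsf T}(\mathbf A\mathbf x-\mathbf b)$ on $\Delta$, and $M>\mathbf b^{\mathsf T}\boldsymbol\nu$ forces $\tau=0$ at the optimum.

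## 3 Subdivisions of the orthant

This section concerns only the function $\phi$.

**Definition 3.1.** A *$k$-tree of cones* is a finite tree with root $\mathbb R^s_+$, in which each inner node $C$ has children

$$
C_i=\{\mathbf y\in C\mid \ell_i(\mathbf y)\le\ell_l(\mathbf y),\ l=1,\dots,r\},\qquad i=1,\dots,r,
$$

for some linear functions $\ell_1,\dots,\ell_r$ with $2\le r\le k$. Its *defect* is the supremum of

$$
\phi\Bigl(\sum_i\mathbf y^i\Bigr)-\sum_i\phi(\mathbf y^i)
$$

over all finite families of vectors $\mathbf y^i$ that lie in a common leaf and satisfy $\sum_i m(\mathbf y^i)=1$.

We write $N(C)$ for the number of leaves in the subtree rooted at $C$. To bound it from below, we follow small copies of the function $\phi$ down the tree.

### Ties

**Definition 3.2.** Nonzero vectors $\mathbf v_1,\dots,\mathbf v_d\in\mathbb R^s_+$ form a *tie of order $d$* if

$$
\phi\Bigl(\sum_j\mu_j\mathbf v_j\Bigr)-\min_j\mu_j
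$$

is a linear function of $\boldsymbol\mu\in\mathbb R^d_+$. The *center* of the tie is $\mathbf c=\sum_j\mathbf v_j$, and its *weight* is $W=m(\mathbf c)$. We put $w_j=m(\mathbf v_j)/W$, so that $w_j>0$ and $\sum_jw_j=1$.

The unit vectors form a tie of order $s$ and weight $1$. For any tie of order $d\ge2$ we have $\phi(\mathbf c)-\sum_j\phi(\mathbf v_j)=1$. Hence, if the defect is at most $\eta$,

$$
\eta W\ge1\quad\text{for every tie of order at least 2 contained in a leaf.} \tag{5}
$$

In the lemmas below, a tie $\mathbf v_1,\dots,\mathbf v_d$ of weight $W$ is given. Each new tie consists of nonnegative combinations of the $\mathbf v_j$, and so lies in every convex cone that contains the given tie.

**Lemma 3.1.** *Let $C$ be a convex cone.*

*(i) If $\mathbf v_j+\tau_j\mathbf c\in C$ with $\tau_j\ge0$ for all $j$, then $C$ contains a tie of order $d$ and weight $W(1+\sum_j\tau_j)$.*

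*(ii) Let $B$ be a proper subset of $\{1,\dots,d\}$. If $\mathbf v_j+\mathbf z_j\in C$ with $\mathbf z_j\in\operatorname{cone}\{\mathbf v_i\mid i\in B\}$ for all $j$, then $C$ contains a tie of order $d-|B|$ and weight $W+\sum_jm(\mathbf z_j)$.*

*Proof.* (i) We have $\sum_j\mu_j(\mathbf v_j+\tau_j\mathbf c)=\sum_j(\mu_j+\boldsymbol\tau^{\mathsf T}\boldsymbol\mu)\mathbf v_j$. The smallest coefficient on the right is $\min_j\mu_j$ plus a linear function.

(ii) Fix $h\notin B$. Put $\mathbf v'_h=\sum_{i\in B\cup\{h\}}(\mathbf v_i+\mathbf z_i)$, and $\mathbf v'_j=\mathbf v_j+\mathbf z_j$ for the other $j\notin B$. Then $\sum_{j\notin B}\mu_j\mathbf v'_j=\sum_j\nu_j\mathbf v_j$, where $\boldsymbol\nu$ is linear in $\boldsymbol\mu$. Moreover, $\nu_j=\mu_j$ for $j\notin B$, and $\nu_i\ge\mu_h$ for $i\in B$. Thus $\min_j\nu_j=\min_{j\notin B}\mu_j$, and the $\mathbf v_j'$ form a tie of the stated weight. □

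For a linear function $a$, define

$$
\sigma_\pm=\sum_j\max\{\pm a(\mathbf v_j),0\},\qquad A_\pm=\max_j\frac{\pm a(\mathbf v_j)}{w_j}.
$$

Then $a(\mathbf c)=\sigma_+-\sigma_-\le A_+$. If $A_+>0$, the ratio $\sigma_+/A_+$ is at most the sum of the $w_j$ with $a(\mathbf v_j)>0$. The same holds with the signs reversed. In particular,

$$
\sigma_+\le A_+\ \text{ if }A_+>0,\qquad \frac{\sigma_+}{A_+}+\frac{\sigma_-}{A_-}\le1\ \text{ if }A_+,A_->0. \tag{6}
$$

**Lemma 3.2.** *If $d\ge2$ and $A_+>0$, the halfspace $\{a\ge0\}$ contains a tie of order $d-1$ and weight $W(1+\sigma_-/A_+)$.*

*Proof.* Let $i$ attain the maximum defining $A_+$. Apply Lemma 3.1(ii) with $B=\{i\}$ and

$$
\mathbf z_j=\frac{\max\{-a(\mathbf v_j),0\}}{a(\mathbf v_i)}\,\mathbf v_i .
$$

Since $m(\mathbf v_i)/a(\mathbf v_i)=W/A_+$, we have $\sum_jm(\mathbf z_j)=W\sigma_-/A_+$. □

### Two children

**Proposition 3.3.** *A 2-tree of cones with $N$ leaves has defect at least $1/N-2^{1-s}$.*

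*Proof.* Let $\eta>0$ be any upper bound on the defect. We prove, by induction from the leaves, that a node $C$ containing a tie of order $d$ and weight $W$ satisfies

$$
N(C)\ge\Psi:=\frac1{\eta W+2^{1-d}}.
$$

Applied to the root, this gives the proposition.

If $d=1$ or $C$ is a leaf, then $\Psi\le1$, in the latter case by (5). Otherwise the children of $C$ are $C\cap\{a\ge0\}$ and $C\cap\{a\le0\}$ for some linear $a$. If $\sigma_+=0$ or $\sigma_-=0$, one child contains the tie and we are done. By symmetry, we may therefore assume $0<\sigma_+\le\sigma_-$. Put

$$
\xi=\eta W\Psi,\qquad\zeta=2^{1-d}\Psi,\qquad\rho=\sigma_+/\sigma_-,\qquad\pi=\sigma_+/A_+ .
$$

Then $\xi,\zeta>0$, $\xi+\zeta=1$ and $\rho,\pi\in(0,1]$.

Suppose a child contains a tie of weight $W(1+u)$. By induction, it has at least $\Psi/(1+\xi u)$ leaves if the order is $d$, and at least $\Psi/(1+\xi u+\zeta)$ leaves if the order is $d-1$. By Lemma 3.2, the child $\{a\ge0\}$ therefore has at least $\Psi/(1+U)$ leaves, where

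$$
U=\xi\pi/\rho+\zeta .
$$

It suffices to show that the other child has at least $\Psi/(1+V)$ leaves for some $V\ge 0$ with $UV\le1$, because then $1/(1+U)+1/(1+V)\ge1$.

*Case $\rho\le\zeta$.* Here $\rho<1$. Apply Lemma 3.1(i) with $\tau_j=\max\{a(\mathbf v_j),0\}/(\sigma_--\sigma_+)$. The child $\{a\le0\}$ contains a tie of order $d$ with $u=\rho/(1-\rho)$. Since $1-\rho\ge\xi$, we can take $V=\xi\rho/(1-\rho)\le\rho$. Also $U\le1/\rho$, so $UV\le1$.

*Case $\rho>\zeta$.* Apply Lemma 3.2 to $-a$. The child $\{a\le0\}$ contains a tie of order $d-1$ with $u=\sigma_+/A_-$, and (6) gives $u\le\rho(1-\pi)$. We can take $V=\xi\rho(1-\pi)+\zeta$, and then

$$
\begin{aligned}
UV&=\xi^2\pi(1-\pi)+\xi\pi\,\zeta/\rho+\xi\zeta\rho(1-\pi)+\zeta^2\\
&\le\xi^2(1-\pi)+\xi\pi+\xi\zeta(1-\pi)+\zeta^2\\
&=\xi+\zeta^2\le1 .\qquad\square
\end{aligned}
$$

### At most $k$ children

We use the following theorem of Akopyan and Karasev [1, Corollary 3.3]. *Let $K$ be a convex body and let $\ell_1,\dots,\ell_r$ be distinct affine functions. Suppose that each cell $\{\mathbf x\in K\mid\ell_i(\mathbf x)=\min_l\ell_l(\mathbf x)\}$ has interior points. Then the $i$th cell contains a translate of $\theta_iK$, for some positive numbers $\theta_i$ with $\sum_i\theta_i\ge1$.*

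**Lemma 3.4.** *Let $d\ge2$, and let $\ell_1,\dots,\ell_r$ be linear functions with $1\le r\le d$. There are a set $R\subset\{1,\dots,r\}$ and numbers $\theta_i\in(0,1]$, $i\in R$, with $\sum_{i\in R}\theta_i\ge1$, such that for each $i\in R$ the cone $\{\ell_i=\min_l\ell_l\}$ contains a tie of order at least $d-r+1$ and weight $W/\theta_i$.*

*Proof.* Let $K\subset\mathbb R^d$ be the standard simplex, with vertices $\mathbf e_j$. Let $\tilde\ell_i$ be the composition of $\ell_i$ with the map $\boldsymbol\lambda\mapsto\sum_j\lambda_j\mathbf v_j/w_j$. Choose a minimal set $R$ such that $\min_{l\in R}\tilde\ell_l=\min_{l}\tilde\ell_l$ on $K$. The functions indexed by $R$ are distinct on $K$, and their cells have interior points relative to $K$.

For $i\in R$, a copy $\mathbf b+\theta K$ lies in the $i$th cell exactly when

$$
\mathbf b\ge\mathbf 0,\qquad\mathbf 1^{\mathsf T}\mathbf b+\theta=1,\qquad(\tilde\ell_l-\tilde\ell_i)(\mathbf b)+\theta\min_j(\tilde\ell_l-\tilde\ell_i)(\mathbf e_j)\ge0\quad(l\in R\setminus\{i\}).
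$$

Let $\theta_i$ be the maximum of $\theta\ge0$ in this linear program. By the theorem just quoted, $\theta_i>0$ and $\sum_i\theta_i\ge1$.

Apart from the sign conditions, the program has $|R|$ constraints. Hence a basic optimal solution has at most $r$ positive variables. One of them is $\theta$, so the support $B$ of $\mathbf b$ has at most $r-1$ elements.

Put $\mathbf z=\sum_{h\in B}b_h\mathbf v_h/w_h$, so that $m(\mathbf z)=(1-\theta_i)W$. The vectors $\mathbf v_j+(w_j/\theta_i)\mathbf z$ all lie in $\{\ell_i=\min_l\ell_l\}$. Lemma 3.1(ii) completes the proof. □

**Proposition 3.5.** *Let $0<\delta\le1/2$ and $\eta>0$. A $k$-tree of cones with defect at most $\eta$ has at least*

$$
\min\bigl\{(1-\delta)^{-(s-k)/(k-1)},\ \eta^{-(1-\delta)}\bigr\}
$$

*leaves.*

*Proof.* We prove, by induction from the leaves, that a node $C$ containing a tie of order $d$ and weight $W$ satisfies

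$$
N(C)\ge\Psi:=\min\bigl\{(1-\delta)^{-(d-k)/(k-1)},\ (\eta W)^{-(1-\delta)}\bigr\}.
$$

If $d\le k$ or $C$ is a leaf, then $\Psi\le1$. So let $d>k$, and let $C$ have children $C_1,\dots,C_r$. Suppose that $C_i$ contains a tie of weight at most $W/\theta$, where $0<\theta\le1$. By induction,

$$
N(C_i)\ge
\begin{cases}
\theta^{1-\delta}\,\Psi&\text{if the order is }d,\\
\min\{1-\delta,\ \theta^{1-\delta}\}\,\Psi&\text{if the order is at least }d-k+1 .
\end{cases}\tag{7}
$$

Apply Lemma 3.4. If all $\theta_i\le1-\delta$, then (7) gives $N(C)\ge\sum_i\theta_i\Psi\ge\Psi$. We may therefore assume $\theta_1>1-\delta$, so that $N(C_1)\ge(1-\delta)\Psi$.

Let $t$ be the smallest number in $[0,\delta]$ such that

$$
t\,\mathbf c+(1-t)\mathbf v_j/w_j\in C_1,\qquad j=1,\dots,d, \tag{8}
$$

and put $t=\delta$ if there is none. When (8) holds, Lemma 3.1(i) with $\tau_j=tw_j/(1-t)$ gives a tie in $C_1$ of order $d$ and weight $W/(1-t)$. In either case,

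$$
N(C_1)\ge(1-t)\Psi .
$$

It remains to find $t\Psi$ leaves below the other children, and we may assume $t>0$.

Condition (8) fails for every $t'\in[0,t)$. Hence, for some $l\ne1$, the function $a=\ell_1-\ell_l$ satisfies

$$
t'a(\mathbf c)+(1-t')A_+>0
$$

for values of $t'$ arbitrarily close to $t$. Since $a(\mathbf c)\le A_+$, this implies $A_+>0$. Passing to the limit gives $t(\sigma_+-\sigma_-)+(1-t)A_+\ge0$, and so $\sigma_-/A_+\le1/t$ by (6).

By Lemma 3.2, the cone $C\cap\{a\ge0\}$ contains a tie of order $d-1$ and weight at most $W(1+t)/t$. On this cone, the minimum of $\ell_1,\dots,\ell_r$ equals the minimum of $\ell_2,\dots,\ell_r$. Apply Lemma 3.4 to the new tie and these $r-1$ functions. We obtain numbers $\theta_i'\in(0,1]$, indexed by some $i\ne1$, with $\sum_i\theta'_i\ge1$. Each corresponding $C_i$ contains a tie of order at least $d-k+1$ and weight at most $W(1+t)/(\theta_i't)$.

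Since $t\le\delta$, we have

$$
\delta\ln(1/t)\ge\delta(1-\delta)\ge(1-\delta)\ln(1+t),
$$

which means $(t/(1+t))^{1-\delta}\ge t$. Also $\theta_i't\le\delta\le1-\delta$. Thus (7) gives $N(C_i)\ge\theta_i't\Psi$, and these numbers add up to at least $t\Psi$. □

When the defect is zero, a dimension count of the kind used in [12] gives more.

**Proposition 3.6.** *A $k$-tree of cones with defect zero has at least $k^{(s-1)/(k-1)}$ leaves.*

*Proof.* Suppose that a node $C$ contains a neighborhood of $\mathbf 1$ in a $d$-dimensional linear subspace $L\ni\mathbf 1$. We show by induction that $N(C)\ge k^{(d-1)/(k-1)}$. The root satisfies the hypothesis with $d=s$.

If $C$ is a leaf, then $d=1$. Otherwise a short vector $\mathbf h\in L$ not parallel to $\mathbf 1$ would give $\phi(\mathbf 1+\mathbf h)+\phi(\mathbf 1-\mathbf h)<2\phi(\mathbf 1)$, and the defect would be positive.

If $C$ is an inner node, choose a minimal set $R$ such that $\min_{l\in R}\ell_l=\min_l\ell_l$ on some neighborhood of $\mathbf 1$ in $L$. By minimality, the functions indexed by $R$ agree at $\mathbf 1$. They agree on a subspace $L'\subset L$ that contains $\mathbf 1$ and has dimension at least $d-|R|+1$. Each $C_i$ with $i\in R$ contains a neighborhood of $\mathbf 1$ in $L'$. Hence

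$$
N(C)\ge|R|\,k^{(d-|R|)/(k-1)}\ge k^{(d-1)/(k-1)}.
$$

The last step uses $|R|\ge k^{(|R|-1)/(k-1)}$, which follows from $1\le|R|\le k$ and the concavity of the logarithm. □

## 4 Lower bounds for the test problem

The results of Section 3 do not yet bound $\beta(\mathcal T)$, since the envelope may be poor only at infeasible points. The variables $\mathbf p$ and $\mathbf q$ are there to rule this out.

### Slices of the initial simplex

For $s$-element subsets $I,J\subset\{1,\dots,5s\}$ with indicator vectors $\mathbf 1_I,\mathbf 1_J$, define the *slice*

$$
S(I,J)=\{(\mathbf y,\mathbf 1_I,\mathbf 1_J)\mid\mathbf y\ge\mathbf 0,\ m(\mathbf y)=1\}\subset\Delta^1 .
$$

On a slice, $f=1-\phi\in[0,1]$. Call an $n$-simplex in $\Delta^1$ *shallow* if each of its vertices satisfies $\mathbf 1^{\mathsf T}\mathbf q-\mathbf 1^{\mathsf T}\mathbf p<1$.

**Lemma 4.1.** *For any family of at most $2^s$ shallow simplices, there is a slice that meets none of them.*

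*Proof.* Suppose that a shallow simplex contains a point $\sum_i\lambda_i(\mathbf y^i,\mathbf p^i,\mathbf q^i)$ of $S(I,J)$, where the sum runs over the vertices with positive barycentric coordinate. Each $\mathbf p^i$ is supported in $I$, and each $\mathbf q^i$ in $J$. Form a bipartite graph by joining $h\in I$ to $l\in J$ whenever $p^i_h>0$ and $q^i_l>0$ for some $i$.

Let $X\subset J$ be nonempty, and let $\Gamma(X)$ be its set of neighbors. Let $E$ be the set of those $i$ for which the support of $\mathbf q^i$ meets $X$. For $i\in E$, the vector $\mathbf p^i$ is supported in $\Gamma(X)$. Therefore

$$
|X|\le\sum_{i\in E}\lambda_i\mathbf 1^{\mathsf T}\mathbf q^i<\sum_{i\in E}\lambda_i(\mathbf 1^{\mathsf T}\mathbf p^i+1)\le|\Gamma(X)|+1 .
$$

So $|\Gamma(X)|\ge|X|$, and by Hall's theorem [5] the graph has a perfect matching.

For each of the $s$ matching edges, choose a vertex of the simplex that gives rise to it. The supports of the chosen $\mathbf p^i$ have union $I$, and those of the chosen $\mathbf q^i$ have union $J$. Thus $(I,J)$ is determined by a multiset of $s$ of the $11s$ vertices. A shallow simplex therefore meets at most $\binom{12s-1}{s}\le\binom{12s}{s}$ slices.

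There are $\binom{5s}{s}^2$ slices in all, and

$$
\binom{5s}{s}^2\Big/\binom{12s}{s}=\prod_{i=0}^{s-1}\frac{(5s-i)^2}{(s-i)(12s-i)}\ge\Bigl(\frac{25}{12}\Bigr)^s>2^s ,
$$

because $12(5s-i)^2-25(s-i)(12s-i)=205si-13i^2\ge0$. □

**Proposition 4.2.** *Let $\mathcal T$ be a $k$-tree for (4) with $N\le2^s$ leaves. Then there is a $k$-tree of cones with $N$ leaves and defect at most $2\beta(\mathcal T)$.*

*Proof.* By Lemma 4.1, some slice $S(I,J)$ meets no shallow leaf. To each node $\Delta$, assign the cone generated by the vectors $\mathbf y$ with $(\mathbf y,\mathbf 1_I,\mathbf 1_J)\in\Delta\cap S(I,J)$. This cone is $\{\mathbf 0\}$ if the intersection is empty. An affine function on the hyperplane $m(\mathbf y)=1$ extends to a linear function on $\mathbb R^s$. By (3), these cones therefore form a $k$-tree of cones.

Let $\Delta$ be a leaf, and let $\bar{\mathbf x}=\sum_i\lambda_i\mathbf x^i$ be a convex combination of points $\mathbf x^i\in\Delta\cap S(I,J)$. Write $\bar{\mathbf y}$ and $\mathbf y^i$ for their $\mathbf y$-parts. By homogeneity, it suffices to prove that

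$$
\gamma:=\phi(\bar{\mathbf y})-\sum_i\lambda_i\phi(\mathbf y^i)\le2\beta(\Delta).
$$

Note that $\gamma\geq 0$. Since $g_\Delta$ is affine and overestimates $f$ on $\Delta$,

$$
g_\Delta(\bar{\mathbf x})\ge\sum_i\lambda_if(\mathbf x^i)=f(\bar{\mathbf x})+\gamma .
$$

As $\Delta$ is not shallow, it has a vertex $\mathbf u$ with $\mathbf 1^{\mathsf T}\mathbf q-\mathbf 1^{\mathsf T}\mathbf p\ge1$. At this vertex, $g_\Delta(\mathbf u)=f(\mathbf u)\le3-4=-1$. Since $0\le f(\bar{\mathbf x})\le1$, there is a $\theta\in[1/2,1]$ with

$$
\theta f(\bar{\mathbf x})+(1-\theta)f(\mathbf u)=0 .
$$

By convexity, $\mathbf x=\theta\bar{\mathbf x}+(1-\theta)\mathbf u$ satisfies $f(\mathbf x)\le0$, so $\mathbf x\in D\cap\Delta$. Consequently $\beta(\Delta)\ge g_\Delta(\mathbf x)\ge\theta\gamma\ge\gamma/2$. □

*Proof of Theorem 2.2.* We always have $\beta(\mathcal T)\ge0$. If $N>2^s$, then (a) is trivial, the hypothesis of (b) fails, and (c) holds because $k^{1/(k-1)}\le2$. If $N\le2^s$, combine Proposition 4.2 with Propositions 3.3, 3.5 and 3.6, respectively. □

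### A strictly convex objective function

The objective function of (4) is piecewise linear and has many maximizers on $D$. Neither feature is essential for the exponential separation. Keep $D$, $\Delta^1$, $g^1$ and $\boldsymbol\omega$ as in Proposition 2.1, and put

$$
\hat f=f+\kappa\psi,\qquad\psi(\mathbf x)=\|\mathbf x-\boldsymbol\omega\|^2+6s^2\bigl(g^1(\mathbf x)-3\bigr),\qquad\kappa=\frac{2^{-s-1}}{81s^3}.
$$

**Proposition 4.3.** *The function $\hat f$ is strictly convex, and $\boldsymbol\omega$ is its unique maximizer on $D$, with value $0$. One ω-subdivision solves this problem exactly. For $2\le k<s$, every $k$-tree that proves the upper bound $2^{-s-1}$ has at least $2^{(s-k)/(k-1)}$ leaves.*

*Proof.* Strict convexity is clear. The squared distance from $\boldsymbol\omega$ is $9s^2-9s$ for the first $s$ vertices of $\Delta^1$, and $9s^2+9s$ for the others. Up to an additive constant, the envelope of $\hat f$ on $\Delta^1$ is therefore

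$$
(1+6s^2\kappa)g^1-6s\kappa\,m(\mathbf y).
$$

On $D$ we have $m(\mathbf y)\ge g^1$, so this is at most $(1+6s(s-1)\kappa)g^1$, with equality at $\boldsymbol\omega$. Hence $\boldsymbol\omega$ is again the unique solution of the first linear program.

In a child $\Delta_j$, the barycentric coordinate of $\boldsymbol\omega$ is $\phi/3$. The envelope of $\|\mathbf x-\boldsymbol\omega\|^2$ on $\Delta_j$ is thus at most $18s^2(1-\phi/3)$, with strict inequality for $\mathbf x\neq\boldsymbol\omega$. Since $g^1\le\phi$ on $D$, the envelope of $\psi$ is negative on $D\cap\Delta_j$, except at $\boldsymbol\omega$, where it vanishes. The envelope of $f$ is nonpositive on $D\cap\Delta_j$. This proves the first two assertions.

Finally, $\psi\ge-6s^2(12s+3)\ge-81s^3$ on $\Delta^1$. Passing from $f$ to $\hat f$ thus lowers the bound of any tree by at most $2^{-s-1}$, and Corollary 2.3 applies. □

## 5 Imitating ω-subdivision with fewer subsimplices

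We now return to a general problem (1). Let $\Delta$, $\boldsymbol\omega$, $r$, $\mu_j$ and $\Delta_j$ be as in (3). The trees in this section are rooted at $\Delta$. The first construction splits at weighted means of at most $k$ vertices, which is the idea behind ω-$k$-section [10].

**Proposition 5.1.** *There is a $k$-tree $\mathcal T$ with at most $k^{\lceil(r-1)/(k-1)\rceil}$ leaves and $\beta(\mathcal T)\le\max_j\beta(\Delta_j)$.*

*Proof.* Choose a set $H$ of $\min\{k,r\}$ indices in $\{1,\dots,r\}$, and subdivide from

$$
\mathbf u=\sum_{j\in H}\alpha_j\mathbf u_j\Big/\sum_{j\in H}\alpha_j .
$$

Each child is the part of $\Delta$ where some $\mu_j$, $j\in H$, is smallest among those indexed by $H$. In this child, $\boldsymbol\omega$ is a positive combination of $\mathbf u$ and the $\mathbf u_l$ with $l\le r$, $l\notin H$. The ratios in (3) for these vertices are $\mu_j$ and the corresponding $\mu_l$. So $|H|-1$ ratios have been eliminated, and their minimum is unchanged.

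Repeat this in every child. After $\lceil(r-1)/(k-1)\rceil$ rounds only one ratio remains, so each leaf lies in some $\Delta_j$. □

An approximate imitation is much cheaper. We move one vertex toward $\boldsymbol\omega$ along a zigzag path, cutting off a thin simplex at each step. Put $\gamma=g_\Delta(\boldsymbol\omega)-f(\boldsymbol\omega)\ge0$.

**Proposition 5.2.** *For every integer $L\ge\ln r$, there is a 2-tree $\mathcal T$ with $(r-1)L+1$ leaves such that*

$$
\beta(\mathcal T)\le\max_j\beta(\Delta_j)+\frac{4\gamma\ln r}{L}.
$$

*Proof.* We may assume $\alpha_1\ge1/r$. The function $G=g_\Delta-\gamma\min_j\mu_j$ coincides with $g_{\Delta_j}$ on each $\Delta_j$. In particular, $G\ge f$ on $\Delta$.

For $\mathbf t=(t_2,\dots,t_r)\in[0,1]^{r-1}$, let

$$
\Delta(\mathbf t)=\{\mathbf x\in\Delta\mid\mu_j\ge t_j\mu_1,\ j=2,\dots,r\}.
$$

This is the simplex obtained from $\Delta$ by replacing $\mathbf u_1$ with

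$$
\mathbf u(\mathbf t)=\frac{\alpha_1\mathbf u_1+\sum_{j=2}^r t_j\alpha_j\mathbf u_j}{\alpha_1+\sum_{j=2}^r t_j\alpha_j}.
$$

Raising one coordinate $t_j$ to $t_j'$ amounts to dividing the edge from $\mathbf u(\mathbf t)$ to $\mathbf u_j$. One child is $\Delta(\mathbf t')$. The other is $\Delta(\mathbf t)\cap\{\mu_j\le t'_j\mu_1\}$, which we keep as a leaf.

Put $\tau_i=(r^{i/L}-1)/(r-1)$ for $i=0,\dots,L$. Start from $\Delta(\mathbf 0)=\Delta$. In round $i=0,\dots,L-1$, raise the coordinates one at a time from $\tau_i$ to $\tau_{i+1}$. The last simplex is $\Delta(\mathbf 1)=\Delta_1$, and the tree has $(r-1)L+1$ leaves.

On a leaf $\Delta'$ cut off in round $i$, we have

$$
\tau_i\mu_1\le\min_j\mu_j\le\tau_{i+1}\mu_1 .
$$

The affine function $g_\Delta-\gamma\tau_i\mu_1$ is thus at least $G\ge f$ on $\Delta'$. It follows that

$$
g_{\Delta'}\le g_\Delta-\gamma\tau_i\mu_1\le G+\gamma(\tau_{i+1}-\tau_i)\mu_1\quad\text{on }\Delta' .
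$$

Moreover, on $\Delta'$,

$$
1\ge\sum_j\alpha_j\mu_j\ge\bigl(\alpha_1+\tau_i(1-\alpha_1)\bigr)\mu_1\ge r^{i/L-1}\mu_1 .
$$

Hence

$$
(\tau_{i+1}-\tau_i)\mu_1\le\frac r{r-1}\,(r^{1/L}-1)\le\frac{4\ln r}L,
$$

where we used $e^u-1\le2u$ for $0\le u\le1$. Since $G\le\max_j\beta(\Delta_j)$ on $D\cap\Delta$, the claim follows. □

Together with Theorem 2.2, these constructions determine the cost of the cap on the test problem.

**Corollary 5.3.** *Consider problem (4).*

*(a) Let $b(N)$ be the infimum of $\beta(\mathcal T)$ over 2-trees with at most $N$ leaves. Then*

$$
\frac1{4N}\le b(N)\le\frac{24\,s\ln s}{N}\qquad\text{for }1\le N\le2^{s-2},
$$

*and $b(2^{s-1})=0$.*

*(b) If $2\le k<s$ and $k-1$ divides $s-1$, the smallest $k$-tree with $\beta(\mathcal T)=0$ has exactly $k^{(s-1)/(k-1)}$ leaves.*

*Proof.* The lower bounds follow from Theorem 2.2(a) and (c). For the upper bounds, take the subdivision of Proposition 2.1, for which $r=s$ and $\gamma=3$. Proposition 5.1 gives (b) and $b(2^{s-1})=0$.

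If $N<2s\ln s$, the root alone gives the upper bound in (a). Otherwise apply Proposition 5.2 with $L=\lfloor N/s\rfloor\ge N/(2s)\ge\ln s$. □

## 6 Concluding remarks

The many subsimplices of an ω-subdivision are not merely an overhead. On problem (4), one such subdivision closes the gap, whereas the best edge-dividing rule reduces it only like $1/N$, up to a factor $O(n\log n)$, for exponentially many steps. By Theorem 2.2(b), no fixed cap $k$ improves the exponent of this rate uniformly in the dimension. These are worst-case statements, and they do not say that ω-subdivision is the better rule on other problems.

The exponential separation requires an exponentially small tolerance relative to the initial gap. Proposition 5.2 shows that this is unavoidable for any problem solved by a single subdivision. That proposition does not extend directly to deeper trees, because later subdivision points are not adapted to the thin simplices it creates. We leave open whether edge divisions can imitate an entire ω-subdivision tree with an overhead polynomial in the size of the tree, the dimension and the reciprocal of the relative tolerance.
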